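\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Null-Space Removal with a Curved Probe Loss\\ Almost Always Erases the Whole Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative null-space projection (INLP) removes a concept from a representation by repeatedly training a linear probe and projecting out its weights. Kumar, Tan and Sharma showed that its first step mixes concept and task features, and that it can destroy the representation if the probes keep finding new directions. We prove that they do. For the cross-entropy, exponential, squared and squared-hinge losses, at every regularization strength, INLP on almost every dataset stops only after mapping every point to zero. Until then, every step mixes the two groups of features with the largest possible rank. This is not an effect of sampling noise. For analytic losses, collapse occurs on every bounded distribution whose correlation graph is connected, for almost every choice of units of the features. Max-margin probes behave differently. With the hinge loss, data of norm at most $\rho$ and penalty $\lambda$, INLP stops within $1+\sqrt8\,\rho/\sqrt\lambda$ steps in every dimension, and $\lfloor\rho/\sqrt\lambda\rfloor$ steps can be needed. Finally, we prove a dimension-free convergence rate, which limits what early stopping can save.
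\end{abstract}

\section{Introduction}

Learnt representations often encode a sensitive or spurious concept alongside the features needed for a main task. A popular post-hoc remedy is INLP~\cite{inlp}. It trains a linear probe for the concept, projects the data onto the null space of the probe, and repeats until no probe has anything left to learn. Amnesic probing~\cite{amnesic} uses the same procedure to decide whether a model relies on a concept.

Kumar, Tan and Sharma~\cite[Thm.~3.2]{kumar} identified two ways in which INLP fails. First, suppose that the concept features separate the concept labels and that the task features also separate them on the margin points. Then the first max-margin projection corrupts the task features. Second, the norm of a point decreases for as long as each probe has a new direction along which the point is nonzero, so the representation \emph{can} end at zero. The second statement is conditional, and its condition need not hold: one well-chosen projection already leaves a probe nothing to learn~\cite{mp,leace}. Later work gives least-squares examples in which INLP needs a second step and thereby exhausts the space~\cite{jin}. To our knowledge, the length of the run has not been determined for any of the usual classification losses.

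In this paper we show that the answer is governed by the curvature of the loss. For curved losses such as cross-entropy, total destruction is the rule and the exceptions have measure zero. For the hinge loss it is impossible once the rank of the data exceeds an explicit threshold. The difficulty is that these probes have no closed form, and that each one is trained on data shaped by all of its predecessors. Our contributions are:

\begin{itemize}[leftmargin=*]
\item A proof that INLP with any curved loss erases almost every dataset, with mixing at every step. No separability or correlation assumption is needed (Theorem~\ref{thm:data}).
\item An explicit second-moment condition under which INLP erases a \emph{given} distribution. It also covers probes trained by two or more steps of gradient descent (Theorem~\ref{thm:pop}).
\item The worst-case number of steps for soft-margin probes, up to a constant factor (Theorem~\ref{thm:hinge}).
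\item A dimension-free rate at which every linear classifier on the output is forced either to depend on the concept or to lose its task signal (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Null-space removal: Background and problem statement}
\label{sec:setup}

Let $z\in\R^d$ be a frozen representation and $y\in\{-1,1\}$ the concept label. We assume that $z$ is bounded. Expectations refer either to a population or to a dataset $(z^i,y^i)_{i=1}^n$. Put
\[
\delta=\E[yz],\qquad \Sigma=\E[zz^\top].
\]
When discussing mixing, we follow \cite{kumar} and write $z=[z_m,z_p]$, with $d_m\ge1$ main-task features and $d_p\ge1$ concept features.

Throughout, the loss $\ell:\R\to\R$ is convex and differentiable at $0$, with $a:=-\ell'(0)>0$. The risk of a probe $w$ is $R(w)=\E\,\ell(y\,w\cdot z)$, so $\nabla R(0)=-a\delta$. As in \cite{kumar}, probes have no bias term. Remarks in \S\ref{app:pop} and \S\ref{app:hinge} extend Theorem~\ref{thm:pop} (for cross-entropy) and Theorem~\ref{thm:hinge} (for balanced classes) to a fitted bias.

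\paragraph{The algorithm.} Fix $\lambda>0$. Let $W_k=\spn(w_1,\dots,w_k)$, with $W_0=\{0\}$, and let $P_k$ be the orthogonal projection onto $W_k^\perp$. The representation after $k$ steps is $z^{(k)}=P_kz$, and the probes are
\begin{equation}\label{eq:probe}
w_k=\argmin_{w\in\R^d}\Big\{R(P_{k-1}w)+\frac\lambda2\norm w^2\Big\}
=\argmin_{w\in W_{k-1}^\perp}\Big\{R(w)+\frac\lambda2\norm w^2\Big\}.
\end{equation}
Let $T$ be the number of steps before the first zero probe, and set $P_k=P_T$ for $k>T$. By convexity, $w_{k+1}=0$ if and only if $P_k\delta=0$. For centered data this says that the two class means agree, which is exactly linear guardedness~\cite{leace}. So $T$ is the first time at which INLP has reached its goal.

\begin{definition}[Collapse]
INLP \emph{collapses} if $z^{(T)}=0$ almost surely.
\end{definition}

The probes are mutually orthogonal and lie in the range of $\Sigma$. Hence $T\le\rank\Sigma$, and collapse is equivalent to $T=\rank\Sigma$. If $\Sigma$ is invertible, collapse means $P_T=0$, so unseen points are erased as well.

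\begin{definition}[Full mixing]
Step $k$, with $1\le k<d$, is \emph{fully mixing} if the $d_p\times d_m$ off-diagonal block of $P_k$ has rank $\min(k,d-k,d_m,d_p)$ and the map $z_p\mapsto P_k[0,z_p]$ has rank $\min(d_p,d-k)$.
\end{definition}

Both ranks are the largest that an orthogonal projection with a $k$-dimensional kernel can have. The desired removal $[z_m,z_p]\mapsto[z_m,0]$ has both ranks equal to zero. In particular, after a fully mixing step the representation still depends on $z_p$.

\section{The probe's loss decides whether the representation survives}

In \S\ref{sec:data} and \S\ref{sec:pop} we prove collapse, first for typical datasets and then for a given distribution. In \S\ref{sec:hinge} we show that max-margin probes escape it, and in \S\ref{sec:early} we consider early stopping.

\subsection{Failure mode on typical datasets: Collapse for every curved loss}
\label{sec:data}

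\begin{assumption}[Curved Loss]\label{as:curved}
The loss is differentiable, $\ell'$ is locally Lipschitz, and there is no open interval on which $\ell'$ is a nonzero constant.
\end{assumption}

This holds for cross-entropy $\log(1+e^{-u})$, and for $e^{-u}$, $(1-u)^2$ and $(1-u)_+^2$. It fails for the hinge loss $(1-u)_+$.

\begin{theorem}\label{thm:data}
Let Assm.~\ref{as:curved} hold. Fix $n$, $d$, $\lambda>0$ and any labels $y^1,\dots,y^n$. Fix also any clean main-task classifier $v=[v_m,0]\ne0$. Then for Lebesgue-almost every $(z^1,\dots,z^n)\in\R^{n\times d}$:
\begin{enumerate}[leftmargin=*]
\item \textbf{Collapse.} $T=\min(n,d)$, and $P_Tz^i=0$ for every $i$.
\item \textbf{Damage at every step.} Every step $1\le k\le\min(n,d-1)$ is fully mixing. After each such step, the classifier $z\mapsto v\cdot z^{(k)}$ has nonzero weight on every concept feature.
\end{enumerate}
The same holds if $\lambda$ is chosen afresh at each step from a fixed countable set of positive values, by any rule.
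\end{theorem}

\textit{Proof Sketch.} After a step, the optimality condition of the probe confines the columns of the signed data matrix to a hyperplane of $\R^n$. We identify a property of subspaces of $\R^n$ that keeps the next probe from vanishing, and show that curvature preserves it for almost every vector of margins. A change of variables then carries null sets from one step to the previous one. Part~2 follows from part~1 and rotation invariance. The full proof is in \S\ref{app:data}.

\medskip
\textbf{Failure Mode:} The theorem applies with probability one to independent samples from any class-conditional densities. It covers almost every dataset in which the concept features separate the concept perfectly. Tuning $\lambda$ by cross-validation over a grid does not help. For $n\ge d$, the first step at which the representation stops depending on $z_p$ is the step at which it becomes zero.

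\subsection{Failure mode on a given distribution: A second-moment criterion}
\label{sec:pop}

Theorem~\ref{thm:data} leaves open the possibility that collapse comes from fitting sampling noise. We now fix the distribution. We also allow a second way of training the probes.

\begin{assumption}[Analytic Probe]\label{as:analytic}
The loss is real-analytic on $\R$, with $b:=\ell''(0)>0$. All probes are trained by the same one of two rules with a parameter $t>0$:
\begin{enumerate}[label=(\alph*)]
\item by \eqref{eq:probe} with $\lambda=1/t$; or
\item by a fixed number $N\ge2$ of gradient steps of size $t$ on $w\mapsto R(P_{k-1}w)$, starting from $0$.
\end{enumerate}
\end{assumption}

The cross-entropy, exponential and squared losses qualify.

\begin{definition}[Correlation graph]
The \emph{correlation graph} of $(\Sigma,\delta)$ has one vertex for the label and one for each feature. Features $i\ne j$ are adjacent if $\Sigma_{ij}\ne0$. Feature $j$ is adjacent to the label if $\delta_j\neq0$.
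\end{definition}

For centered data, this graph is connected when every feature is linked to the concept by some chain of nonzero correlations. A \emph{choice of units} is a positive diagonal matrix $D$. Replacing $z$ by $Dz$ preserves the split $[z_m,z_p]$, linear separability and all correlations.

\begin{theorem}\label{thm:pop}
Let Assm.~\ref{as:analytic} hold, and let $(z,y)$ have any distribution with $z$ bounded.
\begin{enumerate}[leftmargin=*]
\item \textbf{Length of the run.} Let $r=\dim\spn(\delta,\Sigma\delta,\Sigma^2\delta,\dots)$. Then $T\ge r$ for all $t>0$ outside a set that has finitely many points in each bounded interval. In particular, if $r=\rank\Sigma$, INLP collapses for all these $t$.
\item \textbf{Collapse.} Suppose that the correlation graph is connected. Then for every $t>0$ and almost every choice of units $D$, INLP on $Dz$ collapses.
\item \textbf{Damage at every step.} Suppose that $\Sigma$ is invertible and every $\delta_j$ is nonzero. Then for every $t>0$ and almost every $D$, each step $1\le k<d$ of INLP on $Dz$ is fully mixing.
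\end{enumerate}
\end{theorem}

\textit{Proof Sketch.} We show that $P_k$ extends to an analytic function of $t\in[0,\infty)$, even across values of $t$ at which a probe vanishes. At $t=0$ its kernel is the Krylov space $\spn(\delta,\dots,\Sigma^{k-1}\delta)$. Nondegeneracy at $t=0$ therefore propagates to all but isolated $t$. Connectivity makes the Krylov spaces exhaust the range of $\Sigma$ in almost all units. The full proof is in \S\ref{app:pop}.

\medskip
\textbf{Failure Mode:} Unlimited data does not prevent collapse. A task feature that is uncorrelated with the concept is still erased if a chain of correlations leads from it to the concept. The bound $N\ge2$ is sharp. For $N=1$ the first probe is parallel to $\delta$, so INLP is mean projection~\cite{mp} and $T\le1$. Examples in \S\ref{app:examples} show why curvature, connectivity and the exceptional sets appear in Theorems~\ref{thm:data} and~\ref{thm:pop}.

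\subsection{Limits of the failure: Max-margin probes stop early}
\label{sec:hinge}

The analysis in \cite{kumar} uses hard-margin probes. Such a probe has the form $w_1=\sum_i\alpha_iy^iz^i$, with $\alpha_i\ge0$ not all zero. Hence $\sum_i\alpha_iy^iP_1z^i=0$, and the data are not separable after one step. A max-margin analysis of the long run therefore calls for a soft margin, that is, for the hinge loss.

\begin{theorem}\label{thm:hinge}
Let $\ell(u)=(1-u)_+$, let $\rho,\lambda>0$, and train the probes by \eqref{eq:probe}.
\begin{enumerate}[leftmargin=*]
\item \textbf{Upper bound.} For every distribution with $\norm z\le\rho$, in every dimension, $T\le1+\sqrt8\,\rho/\sqrt\lambda$.
\item \textbf{Lower bound.} If $1\le M\le\min(d,\rho/\sqrt\lambda)$ is an integer, there is a centered dataset with $\norm z\le\rho$ and $T=M$, in which one feature alone separates the concept.
\end{enumerate}
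\end{theorem}

\textit{Proof Sketch.} Each step lowers both $\norm{P_k\delta}$ and the probe's advantage over the zero predictor. We bound the product of the two decrements from below. The hinge risk is affine on the ball of radius $1/\rho$, so a probe inside that ball is the last one. The full proof is in \S\ref{app:hinge}.

\medskip
Thus the long-term destruction described in \cite{kumar} cannot occur with soft-margin probes when $\rank\Sigma>1+\sqrt8\,\rho/\sqrt\lambda$. Squaring the hinge restores it on almost every dataset, by Theorem~\ref{thm:data}.

\subsection{Implications for early stopping}
\label{sec:early}

In practice INLP is often stopped before step $T$. The mixing statements above apply at any such stopping time, but they do not measure the damage. To measure it, let $y_m\in\{-1,1\}$ be the main-task label, and let $\kappa=\Pr(y_m=y)$ be the predictive correlation of \cite{kumar}.

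\begin{assumption}[Additive Group Means]\label{as:means}
$\E[z\mid y_m,y]=y_m\mu_m+y\mu_p$, where $\mu_m$ is supported on the main-task features and $\mu_p$ on the concept features.
\end{assumption}

Let $v$ be any linear classifier on $z^{(k)}$, frozen or retrained. Its mean score in the group $(y_m,y)$ is $y_mA+yC$. We call $A=v\cdot P_k\mu_m$ its \emph{task effect} and $C=v\cdot P_k\mu_p$ its \emph{concept effect}. A classifier that ignores $z_p$ has $C=0$.

\begin{theorem}\label{thm:rate}
Let $\nabla R$ be $\beta$-Lipschitz and train the probes by \eqref{eq:probe}. Put $\theta=\sqrt{\lambda/(2\lambda+2\beta)}$ and $\varepsilon_k=\theta^{-1/2}(1-\theta)^{k/2}$. For all $k\ge0$:
\begin{enumerate}[leftmargin=*]
\item \textbf{Rate.} $\norm{P_k\delta}\le\varepsilon_k\norm\delta$.
\item \textbf{Forced dependence on the concept.} Under Assm.~\ref{as:means}, every $v$ satisfies
\[
|C+(2\kappa-1)A|\le\varepsilon_k\norm v\norm\delta .
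\]
\end{enumerate}
\end{theorem}

\textit{Proof Sketch.} Combine the product inequality behind Theorem~\ref{thm:hinge} with the progress made by one gradient step. The full proof is in \S\ref{app:rate}.

\medskip
For cross-entropy one can take $\beta=\norm\Sigma/4$. When $\kappa\ne\frac12$, a clean classifier therefore loses its task effect within a number of steps of order $\sqrt{1+\norm\Sigma/\lambda}$, up to logarithms, whatever the dimension. At step $T$ we have $C=-(2\kappa-1)A$ for every loss, including the hinge. This limiting identity is just the zero-covariance condition of \cite{leace}. The contribution here is the rate.

\section{Related work}

\textbf{Concept removal methods.} INLP is due to Ravfogel et al.~\cite{inlp}, who also proved that successive probes are orthogonal. Sequences of orthogonal SVM normals had been used earlier for feature extraction~\cite{mmda}. Mean projection~\cite{mp} and LEACE~\cite{leace} guard a binary concept with a rank-one edit, and RLACE~\cite{rlace} searches for a low-rank edit adversarially. Theorem~\ref{thm:data} shows that the gap in rank between INLP and a rank-one edit is almost always as large as it can be. Holstege et al.~\cite{jse} report that INLP, RLACE and LEACE all remove task features under spurious correlation.

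\textbf{Theory of INLP.} The closest results are \cite[Thm.~3.2]{kumar}, described in the introduction, and the following two. Ravfogel et al.~\cite{rlace} show that the first least-squares step of INLP generally differs from the optimal projection. Jin et al.~\cite{jin} show that a shear changes the number of ridge steps from one to two in a planar Gaussian model. They also give a multi-output least-squares example in which two steps remove the whole space. These two papers rely on closed-form probes and treat one or two steps. Our theorems follow the whole run, in any dimension, for probes with no closed form.

\textbf{Techniques.} The link between least-squares deflation and Krylov spaces is classical, for instance in partial least squares~\cite{helland}, and we claim no novelty for that link under the squared loss. Continuing a subspace analytically through a degeneracy is a standard device of perturbation theory~\cite{kato}. Lemma~\ref{lem:units} uses the eigenvector test for controllability~\cite{hautus}. It is in the spirit of structural controllability~\cite{lin,li}, where all nonzero entries are free parameters; here only $d$ scale factors vary. Lemma~\ref{lem:product} is modelled on the way orthogonality yields accelerated rates for conjugate-gradient and subspace-search methods~\cite{ny,drori}.

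\section{Conclusion}

The destruction that \cite{kumar} showed to be possible is what INLP almost always does when it is run to completion with a curved loss. Every earlier step mixes concept and task features. The hinge loss bounds the number of steps, but under label correlation and additive group means its output still admits no clean linear classifier with a nonzero task effect. So neither the length of an INLP run nor the resulting loss of accuracy is, by itself, evidence about how a model uses a concept.

\textbf{Limitations.} Collapse is a statement about exact arithmetic and exact guardedness. By Theorem~\ref{thm:rate} the late probes are weak, so a run with an accuracy threshold may stop much sooner. Only the mixing statements and Theorem~\ref{thm:rate} describe such a run. We treat binary concepts and linear probes, and do not cover stochastic optimizers. The leading constants in Theorem~\ref{thm:hinge} differ by a factor $\sqrt8$. We do not strengthen the separate theorem of \cite{kumar} on adversarial removal, and we report no experiments.

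\appendix

\section{Collapse on Typical Datasets: Setup and Proof of Theorem~\ref{thm:data}}
\label{app:data}

\subsection{Notation and Setup}

Let $X$ be the matrix with rows $y^iz^i$. Changing the signs of rows preserves Lebesgue measure, so we work with $X$. For $u\in\R^n$ put
\[
\varphi(u)=\frac1n\sum_{i=1}^n\ell(u_i),\qquad \alpha(u)=-\nabla\varphi(u).
\]
The first probe is the unique solution of
\begin{equation}\label{eq:kkt}
\lambda w=X^\top\alpha(Xw).
\end{equation}
It vanishes exactly when $X^\top\one=0$, where $\one$ is the all-ones vector.

We allow any fixed sequence of positive penalties, one per step, and write $T(X)$ for the number of steps. INLP commutes with orthogonal changes of the feature coordinates. So if $w\ne0$, $\hat w=w/\norm w$ and $[\hat w,Q]$ is an orthogonal matrix, then
\begin{equation}\label{eq:rec}
T(X)=1+T(XQ),
\end{equation}
where the right side uses the shifted sequence of penalties. The minimizer in \eqref{eq:probe} depends continuously on $X$ and $P_{k-1}$, by strong convexity. Hence $\{X:T(X)\ge k\}$ is open and $P_k$ is continuous on it. This gives the measurability needed for Fubini's theorem below.

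For a subspace $E\subseteq\R^n$ and $J\subseteq\{1,\dots,n\}$, let $E_J=\{h\in E:h_j=0\text{ for all }j\in J\}$.

\begin{definition}[Good subspace]
$E$ is \emph{good} if, for every $J$, either $E_J=\{0\}$ or $E_J\not\subseteq\one^\perp$.
\end{definition}

The space $\R^n$ is good, because each nonzero $(\R^n)_J$ contains a coordinate vector.

\subsection{Proof of collapse}

\begin{lemma}\label{lem:good}
If $E$ is good, then $E(u):=E\cap\alpha(u)^\perp$ is good for almost every $u\in E$.
\end{lemma}

\begin{proof}
For each $J$ with $E_J\cap\one^\perp\ne\{0\}$, fix a nonzero vector $h_J$ in this intersection. These finitely many vectors do not depend on $u$.

Suppose that $E(u)$ is not good, and write $\alpha=\alpha(u)$. Then for some $J$,
\[
\{0\}\ne E_J\cap\alpha^\perp\subseteq E_J\cap\one^\perp .
\]
The middle space has codimension at most one in $E_J$. The right one has codimension exactly one, because $E$ is good. So the two are equal, $h=h_J$ is defined, and $\alpha\cdot h=0$. By convexity, $u$ minimizes $\varphi$ on the line $u+\R h$.

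Let $I=\{i:\ell'(u_i)\neq0\}$ be the support of $\alpha$. Then $E_{I\cup J}\subseteq E_J\cap\alpha^\perp\subseteq\one^\perp$, so goodness gives $E_{I\cup J}=\{0\}$. Hence $h_i\ne0$ for some $i\in I$.

If $\varphi$ had a second minimizer on the line, it would be constant on a segment starting at $u$. Each of its convex summands would then be affine on that segment. In particular, $\ell$ would be affine with slope $\ell'(u_i)\ne0$ on a nondegenerate interval, contrary to Assm.~\ref{as:curved}. So $u$ lies in the Borel set
\[
\{u\in E:\varphi(u+sh_J)>\varphi(u)\text{ for all rational }s\ne0\}.
\]
By convexity, each point of this set is the only minimizer of $\varphi$ on its line in direction $h_J$. So the set meets each such line at most once, and it is null by Fubini's theorem. Take the union over $J$.
\end{proof}

Write $E^q$ for the space of $n\times q$ matrices with all columns in $E$.

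\begin{lemma}\label{lem:induct}
Let $E$ be good, with $\dim E=\nu$, and let $q\ge0$. For every sequence of penalties, $T(X)=\min(\nu,q)$ for almost every $X\in E^q$.
\end{lemma}

\begin{proof}
We always have $T(X)\le\rank X\le\min(\nu,q)$. We prove the reverse inequality by induction on $q$. It is trivial if $q=0$ or $\nu=0$, so let $q,\nu\ge1$. Goodness with $J=\emptyset$ shows that $\{X\in E^q:X^\top\one=0\}$ is a proper subspace. We may therefore restrict attention to those $X$ whose first probe $w$ is nonzero.

\paragraph{Step 1: Decomposing $X$.} Let $\lambda$ be the first penalty and put $u=Xw\in E$. By \eqref{eq:kkt}, $\alpha(u)\cdot u=\lambda\norm w^2$. So $u$ lies in the open subset $\Omega=\{u\in E:\alpha(u)\cdot u>0\}$ of $E$, on which $\dim E(u)=\nu-1$. Let $[\hat w,Q]$ be orthogonal. Again by \eqref{eq:kkt}, $(XQ)^\top\alpha(u)=\lambda Q^\top w=0$. Thus $XQ\in E(u)^{q-1}$, and
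\begin{equation}\label{eq:decomp}
X=X\hat w\hat w^\top+XQQ^\top=\sqrt{\frac{\lambda}{\alpha(u)\cdot u}}\;u\hat w^\top+(XQ)Q^\top .
\end{equation}

\paragraph{Step 2: Local coordinates.} Cover the unit sphere of $\R^q$ by finitely many open sets $U$ on which $Q=Q(\hat w)$ can be chosen smoothly. Next, cover $\Omega$ by countably many open sets $\Omega'$ on which $E(u)$ has a locally Lipschitz basis matrix $B(u)\in\R^{n\times(\nu-1)}$. Near $u_0\in\Omega$ one can take
\[
B(u)=\Big(I-\frac{u\,\alpha(u)^\top}{\alpha(u)\cdot u}\Big)B_0,
\]
where $B_0$ is a basis matrix of $E\cap u_0^\perp$. Indeed, the bracket maps $E$ onto $E(u)$ with kernel $\R u$, and $\alpha$ is locally Lipschitz. On $U\times\Omega'\times\R^{(\nu-1)\times(q-1)}$ define
\[
\Psi(\hat w,u,Y)=\sqrt{\frac{\lambda}{\alpha(u)\cdot u}}\;u\hat w^\top+B(u)\,Y\,Q(\hat w)^\top\in E^q .
\]
This map is locally Lipschitz, and its domain has dimension
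\[
(q-1)+\nu+(\nu-1)(q-1)=\nu q=\dim E^q .
\]
It therefore sends null sets to null sets.

\paragraph{Step 3: The exceptional set.} Let $\mathcal N$ be the set of $(\hat w,u,Y)$ with $T(B(u)Y)<\min(\nu-1,q-1)$, for the shifted penalties. It is relatively closed. For almost every $u$ the space $E(u)$ is good, by Lemma~\ref{lem:good}. For such $u$, the map $Y\mapsto B(u)Y$ is a linear isomorphism onto $E(u)^{q-1}$. So the section of $\mathcal N$ at $(\hat w,u)$ is null, by the induction hypothesis. Hence $\mathcal N$ is null, and so is $\Psi(\mathcal N)$.

By \eqref{eq:rec} and \eqref{eq:decomp}, every $X$ with $w\neq0$ and $T(X)<\min(\nu,q)$ lies in one of the countably many sets $\Psi(\mathcal N)$.
\end{proof}

Taking $E=\R^n$ and $q=d$ gives $T=\min(n,d)=\rank X$ almost everywhere. This is part~1 of Theorem~\ref{thm:data}.

\subsection{Proof of mixing}

A $k$-dimensional subspace of $\R^d$ is in \emph{general position} if every $k\times k$ minor of a $d\times k$ basis matrix is nonzero. Equivalently, every principal $k\times k$ minor of the orthogonal projection onto it is nonzero, since these are the squares of the minors of an orthonormal basis matrix.

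\begin{lemma}\label{lem:mix}
If $1\le k<d$ and $W_k$ is $k$-dimensional and in general position, then step $k$ is fully mixing.
\end{lemma}

\begin{proof}
Let $Z_m$ and $Z_p$ be the coordinate subspaces of the two groups of features. Any $j$ rows of a basis matrix of $W_k$ have rank $\min(j,k)$. Therefore
\[
\dim(Z_m\cap W_k)=(k-d_p)_+,\quad \dim(Z_p\cap W_k)=(k-d_m)_+,\quad \dim(Z_m\cap W_k^\perp)=(d_m-k)_+ .
\]
The rank of $P_k$ on $Z_p$ is thus $d_p-(k-d_m)_+=\min(d_p,d-k)$. The kernel of the off-diagonal block is
\[
\{x\in Z_m:P_kx\in Z_m\}=(Z_m\cap W_k)\oplus(Z_m\cap W_k^\perp).
\]
So its rank is $d_m-(k-d_p)_+-(d_m-k)_+=\min(k,d-k,d_m,d_p)$.
\end{proof}

Fix $1\le k\le\min(n,d-1)$. Call a $k$-dimensional subspace $W$ \emph{exceptional} if it is not in general position, or if $e_j^\top Pv=0$ for some concept coordinate $j$, where $P$ is the orthogonal projection onto $W^\perp$. These are finitely many conditions, each the vanishing of an analytic function on the connected Grassmannian. None of the functions is identically zero. For a minor, take a coordinate subspace. For $e_j^\top Pv$, normalize $v$ and take $W$ containing $v-e_j$ and orthogonal to $v+e_j$, which gives $e_j^\top Pv=\frac12$. So the exceptional subspaces are null for the rotation-invariant measure.

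For orthogonal $O$ we have $T(XO)=T(X)$ and $W_k(XO)=O^\top W_k(X)$. Hence, for each $X$ with $T(X)\ge k$, the subspace $W_k(XO)$ is exceptional only for a Haar-null set of $O$. The map $X\mapsto XO$ preserves Lebesgue measure. By Fubini's theorem and part~1, $W_k(X)$ is $k$-dimensional and not exceptional for almost every $X$. The classifier $z\mapsto v\cdot z^{(k)}$ has weight vector $P_kv$, so part~2 follows with Lemma~\ref{lem:mix}.

Finally, a run has at most $d$ steps. A countable set of penalties gives countably many sequences of that length, and we discard the union of their null sets. This completes the proof of Theorem~\ref{thm:data}. \qed

\section{Collapse on a Given Distribution: Setup and Proof of Theorem~\ref{thm:pop}}
\label{app:pop}

\subsection{Setup: The probe as a function of $t$}

The loss extends holomorphically to a neighbourhood of each compact interval, and $z$ is bounded. So $R$ is real-analytic and convex, and
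\begin{equation}\label{eq:taylor}
\nabla R(w)=-a\delta+H(w)w,\qquad H(w)=\int_0^1\nabla^2R(sw)\,ds=b\Sigma+O(\norm w).
\end{equation}
A function is \emph{analytic on $[0,\infty)$} if it has a convergent power series at each point, including $0$. If it is not identically zero, its zero set is \emph{locally finite}, that is, finite in each bounded interval. All $O(\cdot)$ terms below refer to $t\to0$.

\begin{lemma}\label{lem:expand}
Let $P=P(t)$ be a family of orthogonal projections that is analytic on $[0,\infty)$. Let $w(t)$ be the probe trained with parameter $t$ on $P(t)z$, and put $w(0)=0$. Then $w$ is analytic on $[0,\infty)$, $Pw=w$, and
\begin{equation}\label{eq:expand}
w(t)=c_1t\,\big(I-c_2t\,P\Sigma P+O(t^2)\big)P\delta
\end{equation}
for constants $c_1,c_2>0$. Here $O(t^2)$ denotes a matrix.
\end{lemma}

\begin{proof}
\emph{Rule (a).} For each $t\ge0$, $w(t)$ is the unique solution of $w+tP\nabla R(Pw)=0$, so $Pw=w$. The Jacobian in $w$ is $I+tP\nabla^2R(Pw)P$, which is positive definite. The analytic implicit function theorem and uniqueness show that $w$ is analytic. In particular, $w=O(t)$. By \eqref{eq:taylor},
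\[
w=at\,(I+tPH(w)P)^{-1}P\delta .
\]
This gives \eqref{eq:expand} with $c_1=a$ and $c_2=b$.

\emph{Rule (b).} The iterates start at $x_0=0$, stay in the range of $P$, and satisfy
\[
x_{j+1}=(I-tPH(x_j)P)\,x_j+atP\delta .
\]
They are analytic in $t$. Induction on $j$ gives $x_j=at\big(jI-\binom j2bt\,P\Sigma P+O(t^2)\big)P\delta$. So \eqref{eq:expand} holds with $c_1=Na$ and $c_2=(N-1)b/2$.
\end{proof}

\subsection{Proof of part 1}

Let $K_k=\spn(\delta,\dots,\Sigma^{k-1}\delta)$, and let $\xi_1,\dots,\xi_r$ be orthonormal with $K_k=\spn(\xi_1,\dots,\xi_k)$. For $1\le k<r$, the component of $\Sigma\xi_k$ orthogonal to $K_k$ is a nonzero multiple of $\xi_{k+1}$.

\begin{lemma}\label{lem:flag}
For $0\le k\le r$ there is a family of orthogonal projections $\Pi_k(t)$, analytic on $[0,\infty)$, such that:
\begin{enumerate}[label=(\roman*)]
\item for all $t>0$ outside a locally finite set, $T\ge k$ and $P_k=\Pi_k(t)$;
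\item $\ker\Pi_k(0)=K_k$;
\item if $k<r$, then $\Pi_k(t)\delta=t^k(\gamma_k\xi_{k+1}+O(t))$ with $\gamma_k\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$ take $\Pi_0=I$. Suppose that the claim holds for some $k<r$, and let $w(t)$ be the probe of Lemma~\ref{lem:expand} for $P=\Pi_k$. By \eqref{eq:expand} and (iii),
\[
w(t)=t^{k+1}\big(c_1\gamma_k\xi_{k+1}+O(t)\big).
\]
So $w$ is not identically zero, and its zero set is locally finite.

Near a zero $t_0\geq0$, write $w(t)=(t-t_0)^s\bar w(t)$ with $\bar w$ analytic and $\bar w(t_0)\ne0$. The scalar factor cancels in $ww^\top/\norm w^2$. Therefore
\[
\Pi_{k+1}=\Pi_k-ww^\top/\norm w^2
\]
extends analytically to $[0,\infty)$. By continuity, it is an orthogonal projection for every $t$, with $\Pi_{k+1}\Pi_k=\Pi_{k+1}$ and $\Pi_{k+1}w=0$. Adding the zeros of $w$ to the exceptional set gives (i). We also have $\Pi_{k+1}(0)=\Pi_k(0)-\xi_{k+1}\xi_{k+1}^\top$, which gives (ii).

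For (iii), apply $\Pi_{k+1}$ to \eqref{eq:expand} and divide by $c_1t$. The left side vanishes, and $\Pi_k\delta=O(t^k)$. Hence
\[
\Pi_{k+1}\delta=c_2t\,\Pi_{k+1}\Sigma\Pi_k\delta+O(t^{k+2})
=t^{k+1}\big(c_2\gamma_k\,\Pi_{k+1}(0)\Sigma\xi_{k+1}+O(t)\big).
\]
If $k+1<r$, then $\Pi_{k+1}(0)\Sigma\xi_{k+1}$ is a nonzero multiple of $\xi_{k+2}$.
\end{proof}

Property (i) with $k=r$ is part~1 of the theorem. The principal minors of $I-\Pi_k(t)$ are analytic, so the lemma has a second consequence for $k\le r$:
\begin{equation}\label{eq:transfer}
\text{if $K_k$ is in general position, so is $W_k$ for all $t$ outside a locally finite set.}
\end{equation}

\subsection{Proof of parts 2 and 3}

The moments of $Dz$ are $D\Sigma D$ and $D\delta$. Write $S=D^2=\operatorname{diag}(s_1,\dots,s_d)$. Null sets of $S$ correspond to null sets of $D$.

\begin{lemma}\label{lem:units}
Suppose that the correlation graph of $(\Sigma,\delta)$ is connected. Then for almost every $D$, the vectors $(D\Sigma D)^iD\delta$, $i\ge0$, span a space of dimension $\rank\Sigma$.
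\end{lemma}

\begin{proof}
Their span is invariant under the symmetric matrix $D\Sigma D$ and lies in its range. If it is smaller than the range, there is an eigenvector $\xi$ with eigenvalue $\tau>0$ that is orthogonal to $D\delta$. Put $x=D\xi$, scaled so that $\norm x=\tau$. Then
\[
\Sigma x=\norm x\,S^{-1}x,\qquad \delta\cdot x=0 .
\]
Let $J\neq\emptyset$ be the support of $x$, and let $\R^J$ be the space of vectors supported in $J$. Then $x$ belongs to
\[
L_J=\{x\in\R^J:\ \delta\cdot x=0,\ (\Sigma x)_i=0\text{ for all }i\notin J\},
\]
which does not depend on $D$. By connectivity, some $j\in J$ is adjacent to the label or to a feature outside $J$. So one of the defining equations is nontrivial, and $\dim L_J<|J|$. Moreover,
\[
\frac1{s_j}=\frac{(\Sigma x)_j}{\norm x\,x_j}\qquad(j\in J).
\]
Thus $(1/s_j)_{j\in J}$ lies in the image of an open subset of $L_J$ under a fixed smooth map. This image is null in $\R^J$, so the corresponding set of $D$ is null. Take the union over $J$.
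\end{proof}

\begin{lemma}\label{lem:minors}
If $\Sigma$ is invertible and every $\delta_j$ is nonzero, then for almost every $D$ the Krylov spaces $K_1,\dots,K_d$ of $(D\Sigma D,D\delta)$ have dimensions $1,\dots,d$ and are in general position.
\end{lemma}

\begin{proof}
We have $(D\Sigma D)^iD\delta=D(\Sigma S)^i\delta$. Fix $J$ with $|J|=k$. The minor of $[\delta,\Sigma S\delta,\dots,(\Sigma S)^{k-1}\delta]$ on the rows $J$ is a polynomial in $s_1,\dots,s_d$. It suffices to show that this polynomial is nonzero. Setting $s_i=0$ for $i\notin J$ turns it into
\[
\det\big[\delta_J,\ \Sigma_{JJ}S_{JJ}\delta_J,\ \dots,\ (\Sigma_{JJ}S_{JJ})^{k-1}\delta_J\big].
\]
The pair $(\Sigma_{JJ},\delta_J)$ has a connected graph, and $\rank\Sigma_{JJ}=k$. By Lemma~\ref{lem:units}, this determinant is nonzero for almost every positive $S_{JJ}$.
\end{proof}

Now fix $t>0$. Let $\mathcal B$ be the set of $D$ for which INLP on $Dz$ does not collapse. For part~3, include also those $D$ for which some $W_k$ is not in general position. The probes depend continuously on $D$, so $\mathcal B$ is measurable.

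Under either training rule, INLP on $cDz$ with parameter $t$ produces the same subspaces as INLP on $Dz$ with parameter $c^2t$. This follows by substituting $w'=cw$. Suppose that $D$ satisfies the conclusion of Lemma~\ref{lem:units} or, for part~3, of Lemma~\ref{lem:minors}. Then part~1 and \eqref{eq:transfer} show that $cD\in\mathcal B$ for only countably many $c>0$. By Fubini's theorem, $\{(c,D):cD\in\mathcal B\}$ is null. So $c^{-1}\mathcal B$ is null for some $c$, and hence $\mathcal B$ is null. This proves part~2, and with Lemma~\ref{lem:mix} it proves part~3. \qed

\begin{remark}[Logistic regression with a bias]
Let $\ell$ be cross-entropy, let $\pi=\Pr(y=1)\in(0,1)$, and put $R(w)=\min_{b_0}\E\,\ell(y(w\cdot z+b_0))$. This function is convex. The minimizing $b_0$ is unique, and it is analytic in $w$ by the implicit function theorem, so $R$ is analytic. Direct differentiation gives
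\[
\nabla R(0)=-\tfrac12\operatorname{Cov}(z,y),\qquad\nabla^2R(0)=\pi(1-\pi)\operatorname{Cov}(z).
\]
Also, $R$ is unchanged when a vector of $\ker\operatorname{Cov}(z)$ is added to $w$, so the probes lie in the range of $\operatorname{Cov}(z)$. The proof above uses nothing else about $R$. Theorem~\ref{thm:pop} therefore holds under rule (a) with $\delta=\operatorname{Cov}(z,y)$ and $\Sigma=\operatorname{Cov}(z)$. Collapse now means that $z^{(T)}$ is constant.
\end{remark}

\subsection{Why the hypotheses are needed}
\label{app:examples}

All four examples use the probes \eqref{eq:probe}.

\paragraph{Curvature.} Suppose that $\ell'=-c<0$ near some $u_0>0$. Choose $x_0$ with $c\norm{x_0}^2=\lambda u_0$. If all $y^iz^i$ are close to $x_0$, then all margins of $w=c\delta/\lambda$ are close to $u_0$, so this $w$ is the first probe. Hence $P_1\delta=0$, and $T=1$ on an open set of datasets.

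\paragraph{Connectivity.} Let one feature have mean zero and be independent of the label and the other features jointly. By Jensen's inequality and induction on $k$, no probe gives it any weight, so it survives.

\paragraph{Exceptional units.} If $\Sigma=I$ and $\ell$ is the squared loss, then $w_1$ is parallel to $\delta$. So $T=1$ even if every $\delta_j$ is nonzero.

\paragraph{Exceptional $t$.} Take cross-entropy and three points $y^iz^i=(i,\eta_i)$, $i=1,2,3$. Choose $\eta\ne0$ orthogonal to $(1,1,1)$ and to $(\ell'(1),\ell'(2),\ell'(3))$. Since $\ell'$ is strictly concave on $(0,\infty)$, these two vectors and $(1,2,3)$ are linearly independent. So $\Sigma_{12}\ne0$, $\delta=2e_1$ and $r=2$. However, for $\lambda=-\frac13\sum_i i\,\ell'(i)$, equation \eqref{eq:kkt} gives $w_1=e_1$, and $T=1$.

\section{Max-Margin Probes and Early Stopping: Setup and Proofs}

\subsection{Setup: A one-step inequality}

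For $1\le k\le T+1$ define
\[
g_k=R(0)-R(w_k),\qquad \Delta_k=a\norm{P_{k-1}\delta}.
\]
Note that $w_{T+1}=0$ and $g_{T+1}=\Delta_{T+1}=0$.

\begin{lemma}\label{lem:product}
For any loss as in \S\ref{sec:setup} and $1\le k\le T$, we have $g_k>g_{k+1}\ge0$, $\Delta_k>\Delta_{k+1}\geq0$, and
\begin{equation}\label{eq:product}
(\Delta_k^2-\Delta_{k+1}^2)(g_k-g_{k+1})\ge\lambda g_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
By optimality, $-\lambda w_k$ is a subgradient at $w_k$ of the restriction of $R$ to $W_{k-1}^\perp$. The next probe lies in this subspace and is orthogonal to $w_k$. So
\[
g_k-g_{k+1}=R(w_{k+1})-R(w_k)\ge-\lambda w_k\cdot(w_{k+1}-w_k)=\lambda\norm{w_k}^2>0 .
\]
Since $g_{T+1}=0$, it follows that $g_k>0$ for $k\le T$. Convexity at $0$ gives $g_k\le a\,\delta\cdot w_k$. By Pythagoras,
\[
\Delta_k^2-\Delta_{k+1}^2=\frac{a^2(\delta\cdot w_k)^2}{\norm{w_k}^2}\ge\frac{g_k^2}{\norm{w_k}^2}>0 .
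\]
Multiply the two inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hinge}}
\label{app:hinge}

\paragraph{Upper bound.} Here $a=1$, $R\ge0$, and $R(w)=1-\delta\cdot w$ whenever $\norm w\le1/\rho$. Assume $T\ge2$, and let $1\le k\le T-1$.

First, $\norm{w_k}\ge1/\rho$. Otherwise $R$ is affine near $w_k$, and optimality gives $\lambda w_k=P_{k-1}\delta$. Then $P_k\delta=0$ and $T=k$, a contradiction.

Put $\sigma_j=\Delta_j/\rho$. Comparing $w_k$ with the feasible vector $P_{k-1}\delta/(\rho\Delta_k)$, which has norm $1/\rho$, gives
\[
R(w_k)+\frac\lambda2\norm{w_k}^2\le1-\sigma_k+\frac{\lambda}{2\rho^2}.
\]
Hence $g_k\ge\sigma_k>0$, and so $g_k^2\ge\sigma_k^{3/2}g_k^{1/2}$. Now use \eqref{eq:product} with the inequalities $1-x^4\le4(1-x)$ and $1-x^2\le2(1-x)$ on $[0,1]$:
\[
\frac{\lambda}{\rho^2}\le\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_k^{3/2}}\cdot\frac{g_k-g_{k+1}}{g_k^{1/2}}
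\le8\big(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}}\big)\big(\sqrt{g_k}-\sqrt{g_{k+1}}\big).
\]
Take square roots and sum over $k\le T-1$. By Cauchy--Schwarz and $\sigma_1\le g_1\le1$,
\[
(T-1)\frac{\sqrt\lambda}{\rho}\le\sqrt8\,(\sigma_1g_1)^{1/4}\le\sqrt8 .
\]

\paragraph{Lower bound.} For $1\le i\le M$ put $x_i=\sqrt{\lambda M}\,(e_1+\dots+e_i)$. Take the $2M$ examples $(z,y)=(x_i,1)$ and $(-x_i,-1)$. They are centered, their norms are at most $M\sqrt\lambda\le\rho$, and the first feature separates the labels. The risk is $R(w)=\frac1M\sum_i(1-w\cdot x_i)_+$.

We show by induction that $w_k=e_k/\sqrt{\lambda M}$ for $k\le M$. This vector has margin $0$ on $x_i$ for $i<k$, and margin exactly $1$ for $i\ge k$. So $-\frac1M\sum_{i\le k}x_i$ is a subgradient of $R$ there. By induction, $P_{k-1}$ deletes the first $k-1$ coordinates. Therefore
\[
P_{k-1}\Big(\frac1M\sum_{i\le k}x_i\Big)=\sqrt{\frac\lambda M}\;e_k=\lambda\,\frac{e_k}{\sqrt{\lambda M}},
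\]
which is the optimality condition for \eqref{eq:probe}. After $M$ steps all points are zero, so $T=M$. \qed

\begin{remark}
Suppose that the classes are balanced and an unpenalized bias is fitted. Then $R(w)=\min_{b_0}\E(1-y(w\cdot z+b_0))_+$ is convex and nonnegative. It is at least $1-\delta\cdot w$, as one sees by dropping the positive part, and $b_0=0$ attains this value when $\norm w\le1/\rho$. The upper bound uses only these properties. In the lower-bound example $b_0=0$ is optimal by symmetry. So both parts remain true.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Part~1 is trivial for $k\ge T$, so let $k<T$. For $j\le T$, compare $w_j$ with the feasible vector $aP_{j-1}\delta/(\beta+\lambda)$. Since $R(w)\le R(0)-a\delta\cdot w+\frac\beta2\norm w^2$, we get
\begin{equation}\label{eq:lower}
g_j\ge\frac{\Delta_j^2}{2(\beta+\lambda)}=\frac{\theta^2\Delta_j^2}{\lambda}.
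\end{equation}
Put $p=\Delta_{j+1}^2/\Delta_j^2$ and $q=g_{j+1}/g_j$, both in $[0,1]$. Dividing \eqref{eq:product} by $\Delta_j^2g_j$ and using \eqref{eq:lower} gives $(1-p)(1-q)\ge\theta^2$. Two applications of the AM--GM inequality give
\[
\sqrt{pq}\le1-\frac{(1-p)+(1-q)}2\le1-\theta .
\]
So $\Delta_j^2g_j$ contracts by a factor $(1-\theta)^2$ at each step. Inequality \eqref{eq:product} also implies $\Delta_1^2g_1\ge\lambda g_1^2$, that is, $g_1\le\Delta_1^2/\lambda$. Using \eqref{eq:lower} once more,
\[
\frac{\theta^2\Delta_{k+1}^4}{\lambda}\le\Delta_{k+1}^2g_{k+1}\le(1-\theta)^{2k}\Delta_1^2g_1\le(1-\theta)^{2k}\frac{\Delta_1^4}{\lambda}.
\]
Taking fourth roots proves part~1.

Under Assm.~\ref{as:means}, $\delta=\E[yy_m]\mu_m+\mu_p=(2\kappa-1)\mu_m+\mu_p$. Hence $C+(2\kappa-1)A=v\cdot P_k\delta$. Part~2 follows from part~1 and Cauchy--Schwarz. \qed

\end{document}
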